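# Precision Matrix Estimation with Arbitrary Confounding and Few Replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$-variate Gaussian data whose precision matrix $\Omega(G)$ depends on a confounder $G$. The target is $\Omega^0=\mathbb E\,\Omega(G)$. We ask how many observations per confounder value can replace the usual assumption that $\Omega(\cdot)$ is smooth. Suppose that $n$ values are each observed $m$ times. If all the matrices $\Omega(g)$ are supported on one known graph, the answer comes from rigidity theory. An edge of $\Omega^0$ is estimable at a nearly parametric rate if it lies in no circuit of the $(m-1)$-dimensional rigidity matroid of that graph, and otherwise has no uniformly consistent estimator. If the graph may change with $g$ and has maximum degree at most $d\ge2$, exactly $d+1$ replicates are needed for uniform consistency, but $p$ are needed for any polynomial rate. For $2d+3\le m<p$, the minimax rate is $(\log n)^{-(m+1)+o(1)}$.

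## 1 INTRODUCTION

We study the estimation of a precision matrix that is perturbed by a confounder. The problem arises in functional brain imaging, where head motion and breathing alter the apparent connectivity between regions. Geng, Kolar and Koyejo [9] model the precision matrix at confounder value $g$ as $\Omega^0+R(g)$, with $\mathbb E R(G)=0$. They assume that the covariance is twice differentiable in $g$, pool nearby observations with a kernel, and give an entrywise error bound of order $\sqrt{\log p}\,n^{-2/5}$.

Smoothness is hard to justify when the confounder is a session, a subject, or a coarse summary of a complicated movement. In such cases, however, several observations often share one confounder value. The simulations in [9] use two per value. This is too few to estimate any individual precision matrix, but the target is only their average. We therefore ask: *how many replicates make smoothness unnecessary, and does sparsity reduce that number?*

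Our contributions are as follows.

- For a known common graph, we determine exactly which entries of $\Omega^0$ can be estimated from $m$ replicates. Each such entry has a nearly parametric estimator.
- For unknown graphs of degree at most $d$ that vary with the confounder, we prove that $d+1$ replicates are necessary and sufficient for uniform consistency.
- For these varying graphs, we show that sparsity does not reduce the number of replicates needed for a polynomial rate, even when $d=2$. We find the exact exponent of the logarithmic rate when $2d+3\le m<p$.

Section 2 gives the model, and Section 3 discusses related models. Section 4 constructs the estimators. Section 5 states the theorems and derives them from five lemmas, which are proved in the Supplements. Section 6 gives examples, and Section 7 concludes.

## 2 GRAPHICAL MODELING WITH REPLICATED CONFOUNDERS

Let $g^1,\dots,g^n$ be independent copies of a variable $G$ that has a density. Given these values, the blocks $Z^1,\dots,Z^n\in\mathbb R^{p\times m}$ are independent, and the columns of $Z^i$ are i.i.d. $N(0,\Omega(g^i)^{-1})$. We observe all the pairs $(g^i,Z^i)$. As in [9],
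$$\Omega(g)=\Omega^0+R(g),\qquad \mathbb E R(G)=0 .$$
We require only that $\Omega(\cdot)$ be measurable, with values in a set $\Theta$.

An *entry* is an unordered pair $e=jk$, where $j=k$ is allowed. Its minimax risk is
$$\mathcal R_n(e,\Theta)=\inf_{\hat\Omega^0_e}\ \sup_{\Omega(\cdot)}\ \mathbb E\,|\hat\Omega^0_e-\Omega^0_e| .$$

Write $\mathbb S$ for the real symmetric $p\times p$ matrices, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $|\cdot|$ for the Frobenius norm. For $X\in\mathbb R^{p\times m}$ with rows $x_j$, put $s_{jj}(X)=|x_j|^2/2$, and $s_{jk}(X)=x_j\cdot x_k$ for $j\neq k$. A block with precision matrix $\Omega$ has density
$$f_\Omega(X)=\frac{e^{-\Omega\cdot s(X)}}{\Phi(\Omega)},\qquad \Omega\cdot s=\sum_e\Omega_es_e,\qquad \Phi(\Omega)=\frac{(2\pi)^{pm/2}}{(\det\Omega)^{m/2}} .$$
For a finite signed measure $\sigma$, let $f_\sigma=\int f_\Omega\,d\sigma(\Omega)$.

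For a graph $H$ on $[p]$, let $\bar H$ consist of its edges and all diagonal entries. Let $L_H\subset\mathbb S$ be the space of matrices supported on $\bar H$. We call $e\in\bar H$ **$m$-free** if the polynomial $s_e(X)$ is not algebraic over the field generated over $\mathbb R$ by the $s_{e'}(X)$, $e'\in\bar H\setminus\{e\}$.

This condition has a mechanical meaning. Gross and Sullivant [11, Theorem 2.4] show that contracting the diagonal entries in the algebraic matroid of the $s_e$ gives the generic rigidity matroid in dimension $m-1$. Hence an edge is $m$-free exactly when it lies in no circuit of that matroid within $H$. Equivalently, when $H$ is built from bars joining generic points of $\mathbb R^{m-1}$, the length of this bar can be varied with all other lengths held fixed.

## 3 RELATED MODELS

Methods for multiple graphical models, such as [13], estimate every group's precision matrix and need growing group sizes. Zhang, Zheng and Honorio [19] allow many small groups with random precision matrices. They pool the data and recover a common support, under an assumption that the bias of pooling is small. Pooling estimates $(\mathbb E\,\Omega(G)^{-1})^{-1}$, which in general differs from $\Omega^0$.

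Rigidity theory entered graphical modeling through the number of i.i.d. observations needed for the maximum likelihood estimator to exist [16, 11, 3, 2]. The smallest $m$ for which all of $\bar H$ is $m$-free is the *generic completion rank* of $H$. It bounds the maximum likelihood threshold from above and equals the existence threshold for score matching [11]. These results concern the existence of particular estimators in one homogeneous sample. Theorem 1 gives the matroid an information-theoretic meaning, entry by entry.

Our problem also concerns mixtures observed in groups. When the sufficient statistics are algebraically independent, identifiability follows from the classical Laplace transform argument [1]. Other identifiability results treat structured continuous Gaussian mixtures [6] and finite mixtures [17]. In our varying-graph model with $m<p$, the statistics are algebraically dependent and the mixing law is arbitrary.

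The closest analogue is the estimation of average effects in short panels [4]. Graham and Powell [10] treat as many periods as random coefficients. Botosaru and Powell [5] allow fewer periods under homogeneity restrictions on conditional moments. To our knowledge, the criterion and the rates below are new.

## 4 BLOCKWISE ESTIMATION OF THE PRECISION MATRIX

Our estimators are averages $n^{-1}\sum_i h(Z^i)$, which do not use the $g^i$. For every $h$,
$$\mathcal R_n(e,\Theta)\le \sup_{\Omega\in\Theta}|\mathbb E_\Omega h-\Omega_e|+n^{-1/2}\sup_{\Omega\in\Theta}(\mathbb E_\Omega h^2)^{1/2}. \tag{1}$$

**A common graph.** Let $e$ be $m$-free in $H$. Transcendence degree equals Jacobian rank, so $\nabla s_e$ is outside the span of the other $\nabla s_{e'}$ over the rational functions of $X$. Solving a linear system and clearing denominators gives a polynomial vector field $V$ and a polynomial $D\neq0$ with
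$$V\cdot\nabla s_e=D,\qquad V\cdot\nabla s_{e'}=0\quad(e'\in\bar H\setminus\{e\}).$$
Thus $V\cdot\nabla f_\Omega=-\Omega_eDf_\Omega$ for positive definite $\Omega\in L_H$.

By the Hörmander–Łojasiewicz theorem [12], multiplication by a nonzero polynomial is surjective on tempered distributions. Choose a real tempered $u$ with $Du=1$, and set $T=\operatorname{div}(uV)$. Integration by parts, as in Stein's identity, gives
$$T(f_\Omega)=-u(V\cdot\nabla f_\Omega)=\Omega_e\,u(Df_\Omega)=\Omega_e. \tag{2}$$
So $T$ is unbiased, although it need not be a function. We use $h=T*\psi_B$, where $\psi_B=B^{pm}\psi(B\,\cdot)$ and $\psi$ is a real even Schwartz function whose Fourier transform equals $1$ on the unit ball.

**Varying graphs.** Let $J=\operatorname{diag}(1,-1,1,-1,\dots)\in\mathbb R^{m\times m}$ and $q(X)=XJX^\top$. A *wave of bandwidth $K$* is a function
$$\Psi(\Omega)=\int e^{\mathrm i\langle q(X),\Omega\rangle}\,d\tau(X),$$
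where $\tau$ is a complex measure on $\{|X|^2\le K\}$. Its *mass* is the total variation of $\tau$.

With $\zeta=X(-2\mathrm iJ)^{1/2}$, the integrand equals $\Phi(\Omega)f_\Omega(\zeta)$, where $f_\Omega$ is continued analytically. We therefore estimate $\Psi/\Phi$ by truncated Fourier inversion:
$$h_\Psi(Z)=(2\pi)^{-pm}\int\!\!\int_{|\xi|\le C_0\sqrt K}e^{\mathrm i\operatorname{tr}\xi^\top(Z-\zeta)}\,d\xi\,d\tau(X). \tag{3}$$
The wave is chosen to approximate $\Omega_e\Phi(\Omega)$ on the sparse matrices.

## 5 CONSISTENT ESTIMATION

### 5.1 ASSUMPTIONS

Fix $0<a<b$. We consider two alternative assumptions.

**Assumption 1 (common graph).** For a known graph $H$, every $\Omega(g)$ lies in $\Theta_H=\{\Omega\in L_H: aI\preceq\Omega\preceq bI\}$.

**Assumption 2 (varying graphs).** Every $\Omega(g)$ lies in $\Theta_d$, the union of the $\Theta_H$ over all graphs of maximum degree at most $d$.

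Under Assumption 1, the confounder modulates the edges of $H$. Under Assumption 2, it may also create spurious edges anywhere. Assumption 2 implies the eigenvalue and matrix $L_1$ bounds imposed in [9].

Throughout, $p,m,d,a,b$ and $H$ are fixed, constants may depend on them, and rate bounds are asserted for large $n$.

### 5.2 CONVERGENCE RATES

**Theorem 1.** *Suppose that Assumption 1 holds, and let $e\in\bar H$.*

1. *If $e$ is $m$-free, then $cn^{-1/2}\le\mathcal R_n(e,\Theta_H)\le (\log n)^Cn^{-1/2}$.*
2. *Otherwise $\inf_n\mathcal R_n(e,\Theta_H)>0$. Moreover, there are probability measures $\mu_\pm$ on $\Theta_H$ with $f_{\mu_+}=f_{\mu_-}$ and $\int\Omega_e\,d\mu_+\ne\int\Omega_e\,d\mu_-$.*

In particular, the number of replicates needed for the whole matrix is exactly the generic completion rank of $H$. Part 2 also shows that if the precision matrices are i.i.d. random effects, the mean of a non-free entry is not identified.

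**Theorem 2.** *Suppose that Assumption 2 holds with $2\le d<p$, and write $\mathcal R_n=\max_e\mathcal R_n(e,\Theta_d)$.*

1. *If $m\le d$, then $\inf_n\mathcal R_n>0$.*
2. *If $d+1\le m<p$, then $\mathcal R_n\to0$, but*
$$\mathcal R_n\ge c(\log n)^{-\gamma},\qquad\gamma=\min\{m+1,\ 2(m-d+2)\}.$$
3. *If $2d+3\le m<p$, then $\mathcal R_n=(\log n)^{-(m+1)+o(1)}$.*
4. *If $m\ge p$, then $cn^{-1/2}\le\mathcal R_n\le(\log n)^Cn^{-1/2}$.*

*The lower bound in part 2 holds for each diagonal entry, and for each off-diagonal entry when $m\le p-2$.*

Thus, beyond $2d+3$, each further replicate gains one factor of $\log n$ until the $p$th replicate, at which the rate becomes nearly parametric.

### 5.3 PROOF OUTLINE

The first lemma controls the estimator for a common graph.

**Lemma 1.** *Let $e$ be $m$-free, $B\ge2$ and $h=T*\psi_B$. Uniformly on $\Theta_H$, we have $|\mathbb E_\Omega h-\Omega_e|\le Ce^{-B^2/(4b)}$ and $\mathbb E_\Omega h^2\le B^C$.*

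All the nonparametric lower bounds come from polynomial relations among the sufficient statistics. Write $\partial_e=\partial/\partial s_e$.

**Lemma 2.** *Let $P$ be a real polynomial in the variables $(s_{e'})$, let $H_0$ be a graph, and let $\gamma\ge0$ be an integer. Suppose that:*

- *$P(s(X))\equiv0$, while $(\partial_eP)(s(X))$ is nonnegative and not identically zero;*
- *each monomial of $P$ has degree at most $\gamma$ in the variables outside $\bar H_0$;*
- *adding the edges of any one monomial to $H_0$ gives a graph $H'$ with $\Theta_{H'}\subset\Theta$.*

*Then $\mathcal R_n(e,\Theta)\ge c(\log n)^{-\gamma}$. If $\gamma=0$, the bound holds for all $n$, and two laws on $\Theta$ have the same mixture density and different means of $\Omega_e$.*

The next lemma shows that $d+1$ replicates identify the entire law of $\Omega(G)$ from the law of a block.

**Lemma 3.** *Let $m\ge d+1$. If $\sigma$ is a finite signed measure on $\Theta_d$ and $f_\sigma=0$, then $\sigma=0$.*

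The last two lemmas give the sharp logarithmic exponent.

**Lemma 4.** *There are $C_0,C_1$ such that, for every wave $\Psi$ of bandwidth $K\ge1$ and mass $M$, we have $|h_\Psi|\le Me^{C_1K}$ and $|\mathbb E_\Omega h_\Psi-\Psi(\Omega)/\Phi(\Omega)|\le CMe^{-K}$ on $\Theta_d$.*

**Lemma 5.** *Let $2d+3\le m<p$, $F\in C_c^\infty(\mathbb S)$ and $\epsilon>0$. For all large $K$, some wave $\Psi$ of bandwidth $K$ and mass $K^{O(1)}$ satisfies $\sup_{\Theta_d}|F-\Psi|\le K^{-(m+1)+\epsilon}$.*

*Proof of Theorem 1.* For part 1, use (1) and Lemma 1 with $B^2=2b\log n$. The lower bound is the parametric bound for constant $\Omega(\cdot)$.

For part 2, clear denominators in the minimal polynomial of $s_e$. This gives a polynomial $P_0$ in the variables of $\bar H$ with $P_0(s(X))\equiv0$ and $(\partial_eP_0)(s(X))\not\equiv0$. Put $P=P_0\,\partial_eP_0$. At $s(X)$ we have $\partial_eP=(\partial_eP_0)^2$. Lemma 2 applies with $H_0=H$ and $\gamma=0$. ∎

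*Proof of Theorem 2.* For part 1, take a clique on $m+1$ vertices, which has degree at most $d$. Its Gram determinant vanishes, so each of its diagonal statistics is a rational function of the remaining statistics. Theorem 1 applies.

For part 4, all the $s_e$ are algebraically independent when $m\ge p$. Theorem 1 for the complete graph gives the upper bound, and the lower bound is again parametric.

For consistency in part 2, consider the functions $\Omega\mapsto\mathbb E_\Omega h$ with $h$ bounded. A signed measure on $\Theta_d$ that annihilates all of them has $f_\sigma=0$, so it vanishes by Lemma 3. By Hahn–Banach, these functions are dense in $C(\Theta_d)$. Now (1) gives $\mathcal R_n\to0$.

For the lower bound in part 2, let $e=jk$, and choose a set $I$ of $m$ vertices that avoids $j$ and $k$. Let $P$ be the minor of $XX^\top$ with rows $(j,I)$ and columns $(k,I)$, written formally in the variables $s$. It vanishes at $s(X)$, because $XX^\top$ has rank at most $m$. Its derivative $\partial_eP$ is a positive multiple of the Gram determinant of the rows in $I$.

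Let $H_0$ be a clique on $d-1$ vertices of $I$. A monomial of $P$ uses each vertex at most twice, so adding its edges to $H_0$ leaves all degrees at most $d$. The monomial has $m+1$ factors. Each factor outside $\bar H_0$ uses one of the $2(m-d+2)$ rows and columns outside the clique. Lemma 2 therefore applies with the stated $\gamma$.

In part 3 we have $\gamma=m+1$, so only the upper bound remains. Apply Lemma 5 to an $F$ that equals $\Omega_e\Phi(\Omega)$ on $\Theta_d$, with $K=(\log n)/(4C_1)$. Take $h=\operatorname{Re}h_\Psi$. By Lemma 4 and (1),
$$\mathcal R_n(e,\Theta_d)\le CK^{-(m+1)+\epsilon}+K^{O(1)}\big(e^{-K}+n^{-1/4}\big).$$
Since $\epsilon$ is arbitrary, the result follows. ∎

## 6 EXAMPLES

**One replicate.** No edge is $1$-free. For an explicit failure with $p=2$, let $\theta$ be a uniform angle. Compare the covariance $\operatorname{diag}(1,4)$ rotated by $\theta$ with the covariance $(\cos^2\theta+4\sin^2\theta)I$. The two mixtures have the same characteristic function. Their mean precision matrices are $\frac58I$ and $\frac12I$.

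**Two replicates.** The rigidity circuits in dimension one are the cycles, so the estimable edges are exactly the cut edges. For a cut edge $jk$, the field $V$ rotates the rows on one side of the cut, and $D=\pm\det(x_j,x_k)$. With the two-replicate design of [9], an edge on a cycle therefore requires some further assumption, such as smoothness.

**Three and four replicates.** By the theorems of Laman and Gluck (see [11, Section 3]), three replicates suffice for all of $\Omega^0$ exactly when every subgraph on $k\ge2$ vertices has at most $2k-3$ edges, and four suffice for every planar graph.

**Existence of the MLE is not enough.** The graph $K_{5,5}$ has maximum likelihood threshold $4$ and generic completion rank $5$ [3]. With $m=4$, every block almost surely has a maximum likelihood estimate. Yet some edge is not $4$-free, and by symmetry none is. So no edge of $\Omega^0$ has a uniformly consistent estimator.

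**Degree one is exceptional.** On $\Theta_1$, let $\Omega^{\{j,k\}}$ be the inverse of the covariance matrix of coordinates $j\neq k$. Then
$$\Omega_{jk}=\Omega^{\{j,k\}}_{jk},\qquad \Omega_{jj}=\sum_{k\ne j}\Omega^{\{j,k\}}_{jj}-\frac{p-2}{(\Omega^{-1})_{jj}} .$$
Theorem 1, applied to pairs and to single coordinates, gives a nearly parametric rate with $m=2$. So the condition $d\ge2$ in Theorem 2 is needed.

## 7 CONCLUSION

Replication can replace smoothness in precision matrix estimation with confounding. When the confounder modulates a known graph, rigidity determines the number of replicates. When it can rewire a sparse graph, $d+1$ replicates give consistency, while a polynomial rate needs as many as the dense model does.

Three questions remain open. We have not determined the rate for $d+1\le m\le2d+2$, although Theorem 2 shows that the exponent $m+1$ is unattainable when $m<2d-3$. We have not found the optimal power of $\log n$ in Theorem 1. Finally, our constants depend on $p$, and practical estimators for large $p$ would need further work.

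## Supplements

### Proof for Lemma 1

The tempered distribution $T$ is bounded by finitely many Schwartz seminorms. Hence $|h(X)|=|T(\psi_B(X-\cdot))|\le B^C(1+|X|)^C$, which gives the second moment bound.

By (2), the bias is $T(f_\Omega*\psi_B-f_\Omega)$. The Fourier transform of the argument is
$$\big(\hat\psi(\xi/B)-1\big)\exp\big(-\tfrac12\operatorname{tr}\xi^\top\Omega^{-1}\xi\big).$$
This vanishes for $|\xi|\le B$, and $\Omega^{-1}\succeq I/b$. So each of its Schwartz seminorms is $O(e^{-B^2/(4b)})$, uniformly on $\Theta_H$. Continuity of the Fourier transform on Schwartz space completes the proof. ∎

### Proof for Lemma 2

Step 1 uses the duality between polynomial inequalities and moment matching, as in [14]. Step 3 follows an idea of [15].

*Step 1: a signed measure.* Let $\Omega_*=(a+b)I/2$. Let $\phi\ge0$ be a nonzero smooth function on $L_{H_0}$, supported in a small ball around $\Omega_*$, and put $\tilde\phi(s)=\int e^{-\Omega\cdot s}\phi(\Omega)\,d\Omega>0$. The Laplace transform of $\partial^\alpha\phi$ is $s^\alpha\tilde\phi(s)$.

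Fix a small $\delta>0$ and let $K$ be a large integer. For $1\le r\le\gamma$, Bernstein's inequality gives $|Q^{(r)}(0)|\le CK^r\max_{[-\delta,\delta]}|Q|$ for all polynomials $Q$ of degree at most $K$. By Hahn–Banach, some signed measure $\tau_r$ on $[-\delta,\delta]$, of total variation at most $CK^r$, satisfies $\int Q\,d\tau_r=(-1)^rQ^{(r)}(0)$ for these $Q$. Since $\sum_{l>K}x^l/l!\le2^{-K}e^{2x}$ for $x\ge0$, expanding the exponential gives
$$\int e^{-\omega s}\,d\tau_r(\omega)=s^r+O\big(K^r2^{-K}e^{2\delta|s|}\big).$$
The derivative of the remainder in $s$ obeys the same bound. Let $\tau_0$ be the unit mass at $0$.

Write each monomial of $P$ as $s^\alpha\prod_{e'\notin\bar H_0}s_{e'}^{r_{e'}}$, with $\alpha$ supported on $\bar H_0$. Associate to it the measure $\partial^\alpha\phi\,d\Omega\otimes\bigotimes_{e'}\tau_{r_{e'}}$. Sum these measures with the coefficients of $P$, and call the result $\nu$. It has total variation $O(K^\gamma)$. By the third hypothesis, it is supported in $\Theta$ when $\delta$ and the ball are small.

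Its Laplace transform is $\mathcal L=P\tilde\phi+\mathcal E$, where at $s=s(X)$,
$$|\mathcal E|+|\partial_e\mathcal E|\le CK^\gamma2^{-K}e^{-a|X|^2/4}.$$
Indeed, $\tilde\phi$ and its gradient are $O(e^{-a|X|^2/2})$ there, $|s_{e'}(X)|\le|X|^2$, and we may take $2\gamma\delta\le a/8$. If $\gamma=0$, then $\mathcal E=0$.

*Step 2: two mixing laws.* Put $d\sigma=\Phi\,d\nu$. Then $f_\sigma(X)=\mathcal L(s(X))=\mathcal E(s(X))$, and
$$\int\Omega_e\,d\sigma=-\int(\partial_e\mathcal L)(s(X))\,dX=-\int(\tilde\phi\,\partial_eP)(s(X))\,dX+O(K^\gamma2^{-K}).$$
The last integral is a positive constant that does not depend on $K$.

Subtract from $\sigma$ a point mass at $\Omega_*$ of weight $\sigma(\Theta)=\int f_\sigma=O(K^\gamma2^{-K})$. The positive and negative parts of the result have equal mass, which lies between $c$ and $CK^\gamma$. Normalizing them gives laws $\mu_\pm$ with
$$\Delta:=\Big|\int\Omega_e\,d(\mu_+-\mu_-)\Big|\ge cK^{-\gamma},\qquad\|f_{\mu_+}-f_{\mu_-}\|_1\le CK^\gamma2^{-K}.$$
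If $\gamma=0$, the two densities are equal.

*Step 3: the observed confounder.* Split the range of $G$ into $N$ cells of equal probability. Define two priors by making $\Omega(\cdot)$ constant on each cell, with values drawn independently from $\mu_+$ or from $\mu_-$. Under these priors, $\Omega_e^0$ is within $O(N^{-1/2})$ of $\int\Omega_e\,d\mu_\pm$ in mean absolute value.

With probability at least $1-n^2/N$, the $g^i$ occupy different cells. Given such $g^i$, the blocks are i.i.d. with density $f_{\mu_\pm}$. Le Cam's two-point inequality, followed by $N\to\infty$, gives
$$\mathcal R_n(e,\Theta)\ge\tfrac12\Delta\big(1-n\|f_{\mu_+}-f_{\mu_-}\|_1\big).$$
Take $K=\lceil2\log_2n\rceil$. ∎

### Proof for Lemma 3

*Step 1: one row.* Let $Y\subset\mathbb R^m$ be a finite union of proper linear subspaces. Let $\eta$ be a compactly supported finite signed measure on $Y\times\mathbb R$ such that
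$$\int e^{-x\cdot y'-t'x\cdot x/2}\,d\eta(y',t')=0\qquad\text{for all }x\in\mathbb R^m. \tag{4}$$
We show that $\eta=0$. By analytic continuation, (4) holds for all $x\in\mathbb C^m$, with the dot product extended bilinearly.

Let $\varphi_r$ be the $N(0,rI_m)$ density. For fixed $t$, define the integrable function
$$u_t(y)=\int_{t'<t}\varphi_{t-t'}(y-y')\,d\eta(y',t').$$
Using (4) at $x=\mathrm i\xi$, its Fourier transform has two expressions:
$$\hat u_t(\xi)=\int_{t'<t}e^{-\mathrm i\xi\cdot y'-(t-t')\xi\cdot\xi/2}\,d\eta=-\int_{t'\ge t}e^{-\mathrm i\xi\cdot y'-(t-t')\xi\cdot\xi/2}\,d\eta .$$
This function is entire. Use the first expression when $\operatorname{Re}(\xi\cdot\xi)\ge0$, and the second otherwise. This gives $|\hat u_t(\xi)|\le Ce^{C|\operatorname{Im}\xi|}$. By the Paley–Wiener–Schwartz theorem, $u_t$ has compact support.

Fix $y\notin Y$. For $z$ in a small complex neighborhood of $y$, the real part of $(z-y')\cdot(z-y')$ is bounded below by a positive constant for all $y'\in Y$. So $\varphi_r(z-y')$ is bounded uniformly in $r>0$ and $y'\in Y$. Hence $u_t$ is real analytic off $Y$.

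The ray $\{\lambda y:\lambda\ge1\}$ avoids $Y$ and leaves the support of $u_t$, so $u_t(y)=0$. Since $Y$ is a null set, $\hat u_t=0$. Thus
$$\int_{t'<t}e^{-\mathrm i\xi\cdot y'+t'|\xi|^2/2}\,d\eta=0\qquad\text{for all real }t,\xi.$$
For fixed $\xi$, the $t'$-marginal of $e^{-\mathrm i\xi\cdot y'}d\eta$ therefore vanishes. Uniqueness of Fourier transforms gives $\eta=0$.

*Step 2: induction on $p$.* We prove the following statement, which gives the lemma for $d\nu=d\sigma/\Phi$. Let $\nu$ be a compactly supported finite signed measure on the symmetric $p\times p$ matrices with at most $d$ nonzero off-diagonal entries per row. If $\int e^{-\Omega\cdot s(X)}d\nu=0$ for all $X$, then $\nu=0$. The case $p=0$ is trivial.

Split $\Omega$ into its leading block $\Omega'$, the off-diagonal part $w$ of its last column, and its last diagonal entry $t$. Split $X$ into $X'$ and its last row $x$. Then
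$$\Omega\cdot s(X)=\Omega'\cdot s(X')+x\cdot X'^\top w+t|x|^2/2 .$$
Let $\nu_{X'}$ be the $(w,t)$-marginal of $e^{-\Omega'\cdot s(X')}d\nu$. As $w$ ranges over the $d$-sparse vectors, $X'^\top w$ ranges over finitely many subspaces of dimension at most $d<m$. By Step 1, the image of $\nu_{X'}$ under $(w,t)\mapsto(X'^\top w,t)$ is zero.

To undo this map, we use an observation familiar from almost lossless analog compression [18]. Fix a $d$-sparse $w$. For almost every $X'$, the map $X'^\top$ is injective on each space $\mathbb R^I+\mathbb Rw$ with $|I|\le d$, because these spaces have dimension at most $m$. Then $w$ is the only $d$-sparse vector with its image.

By Fubini's theorem, for almost every $X'$ this holds for $|\nu|$-almost every $w$. For such $X'$, the measure $\nu_{X'}$ is carried by a Borel set on which the map is injective, so $\nu_{X'}=0$.

Hence, for every Borel set $E$,
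$$\int 1_E(w,t)\,e^{-\Omega'\cdot s(X')}\,d\nu=0$$
for almost every $X'$, and by continuity for every $X'$. By induction, the $\Omega'$-marginal of $1_E\,d\nu$ vanishes. So $\nu$ vanishes on all product sets, and $\nu=0$. ∎

### Proof for Lemma 4

We have $|\zeta|\le\sqrt{2K}$, so the integrand in (3) is at most $e^{\sqrt2C_0K}$ in modulus. This bounds $h_\Psi$.

The expectation of the integrand is $\exp(-\mathrm i\operatorname{tr}\xi^\top\zeta-\frac12\operatorname{tr}\xi^\top\Omega^{-1}\xi)$. Its integral over all $\xi$ is $(2\pi)^{pm}f_\Omega(\zeta)$. The bias is therefore at most
$$M\int_{|\xi|>C_0\sqrt K}e^{\sqrt{2K}|\xi|-|\xi|^2/(2b)}\,d\xi\le CMe^{-K}$$
for large $C_0$. ∎

### Proof for Lemma 5

Assume throughout that $2d+3\le m<p$ and that all graphs have maximum degree at most $d$. Let $U_k$ be the union of the $L_H$ with at most $k$ edges. Put $U_{-1}=\emptyset$, $k^*=\lfloor pd/2\rfloor$ and $U=U_{k^*}\supset\Theta_d$.

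We will match $F$ to order $m$ along $U_0$, then correct the remainder along $U_1$, and so on. Two auxiliary lemmas supply the waves that do this.

Let $\mathcal G$ be the open set of real $p\times m$ matrices in which every $2d+1$ rows are independent. For a fixed $H$, write $q(X)=t(X)+v(X)$ and $\Omega=y+w$, with $t,y\in L_H$ and $v,w\in L_H^\perp$. Use orthonormal coordinates, and put $\ell=\dim L_H$.

**Lemma 6.** *No nonzero polynomial $Q$ of degree at most $m$ on $L_H^\perp$ vanishes at $v(X)$ for all $X\in\mathcal G$ with $t(X)=0$.*

*Proof.* Let $\mathfrak a\subset\mathbb C[X]$ be the ideal generated by the $\ell$ coordinates of $t(X)$, and let $\mathcal V$ be its complex zero set. We first show that $\mathfrak a$ is prime. Closely related ideals, without the diagonal equations, are studied in [7].

A linear relation among the differentials of the generators is a complex symmetric matrix $A$, supported on $\bar H$, with $AX=0$. If every $d+1$ rows of $X$ are independent, then $A=0$.

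For $X\in\mathcal V$, choose a maximal $I\subset[p]$ within which every set of at most $d+1$ rows is independent, and let $r=p-|I|$. The rows in $I$ satisfy at least $\ell-r(d+1)$ equations with independent differentials. Each other row lies in the span of at most $d$ rows from $I$. So the points with a given $r$ form a set of dimension at most
$$(p-r)m-\ell+r(d+1)+rd=pm-\ell-r(m-2d-1)\le pm-\ell-2r .$$

Thus $\mathfrak a$ is a complete intersection whose Jacobian has full rank outside codimension two in $\mathcal V$. By Serre's criterion [8, Theorem 18.15], the quotient by such an ideal is a finite product of normal domains. Here the quotient is graded with degree-zero part $\mathbb C$, so there is only one factor. Hence $\mathfrak a$ is prime.

Next we show that $\mathcal V\cap\mathcal G$ is Zariski dense in $\mathcal V$. Under the form $J$, the space $\mathbb R^m$ contains $d+1$ mutually orthogonal hyperbolic planes, with isotropic bases $(\epsilon_l,\epsilon_l')$. Choose all rows in the span of $\epsilon_1,\dots,\epsilon_{d+1}$, with every $d+1$ of them independent. This is a real point of $\mathcal V$ at which the Jacobian has full rank. So the real points are Zariski dense in $\mathcal V$.

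Now fix $2d+1$ vertices. On them, the complement of $H$ has minimum degree at least $d$. By Dirac's theorem it has a Hamiltonian path, and hence a matching with $d$ edges. Assign $(\epsilon_l,\epsilon'_l)$ to the $l$th matched pair, $\epsilon_{d+1}$ to the remaining vertex, and zero to all other vertices. This is a point of $\mathcal V$ at which the chosen rows are independent. So each independence condition defining $\mathcal G$ holds on a nonempty Zariski open subset of the irreducible variety $\mathcal V$. Density follows.

If $Q$ vanishes as in the statement, then $Q(v(X))\in\mathfrak a$. As $\mathfrak a$ is homogeneous, we may assume that $Q$ is a form of degree $r$, with $1\le r\le m$. Rescale the columns over $\mathbb C$ so that $J=I$. Then
$$Q(v(X))=\sum_{e\in\bar H}c_e(X)\,(XX^\top)_e,$$
where the $c_e$ are forms of degree $2r-2$. Average over $X\mapsto XO$, with $O\in O(m)$. By the first fundamental theorem for $O(m)$, each averaged $c_e$ equals $Q_e(XX^\top)$ for a form $Q_e$ of degree $r-1$.

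Regard $Q$ as a function of a symmetric matrix $S$ through its projection on $L_H^\perp$. The form $Q(S)-\sum_{e\in\bar H}Q_e(S)S_e$ has degree $r\le m$ and vanishes on all symmetric matrices of rank at most $m$. Its polarization therefore vanishes on every $r$-tuple of symmetric rank-one matrices. These matrices span the space, so the form is zero. Restricting it to $L_H^\perp$ gives $Q=0$. ∎

**Lemma 7.** *For each $H$ and each multi-index $\beta$ on $L_H^\perp$ with $|\beta|\le m$, there is a wave $\Gamma_\beta$ with the following properties.*

1. *For $y\in L_H$ and $|\beta'|\le m$, we have $\partial_w^{\beta'}\Gamma_\beta(y)=\delta_{\beta\beta'}\rho(y)$. Here $\rho$ is a Schwartz function on $L_H$ with integral $1$ and all higher moments $0$.*
2. *For all $\alpha$ and $r$, we have $|\partial^\alpha\Gamma_\beta(A)|\le C_{\alpha,r}(1+|A|)^{-r}$ whenever $A$ is within distance $3$ of $U-U$.*

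*Proof.* By Lemma 6, the monomials $v(X)^\beta$, $|\beta|\le m$, are linearly independent on some finite subset of $\mathcal G\cap\{t=0\}$. Choose $\theta\in C_c^\infty(\mathcal G)$ that is nonnegative, and positive on this subset.

The map $t$ is a submersion on $\mathcal G$. So the image of $v^{\beta+\beta'}\theta\,dX$ under $t$ has a smooth density $M_{\beta\beta'}(t)$. By the coarea formula, $M(0)$ is the Gram matrix of the monomials for a positive measure whose support contains the finite subset. Hence $M(t)$ is invertible near $0$.

Let $\eta$ be a smooth cutoff, supported where $M$ is invertible and equal to $1$ near $0$. Define
$$\Gamma_\beta(A)=\frac{\mathrm i^{-|\beta|}}{(2\pi)^{\ell}}\int e^{\mathrm i\langle q(X),A\rangle}\,\eta(t)\sum_{|\alpha|\le m}(M(t)^{-1})_{\beta\alpha}\,v^\alpha\,\theta(X)\,dX,$$
where $t=t(X)$ and $v=v(X)$. Differentiating in $w$ and integrating over the fibers of $t$ gives part 1, with $\rho(y)=(2\pi)^{-\ell}\int e^{\mathrm i\langle t,y\rangle}\eta(t)\,dt$.

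The gradient of the phase in $X$ is $2AXJ$. A matrix in $U-U$ has at most $2d+1$ nonzero entries per row. Therefore $|AX|\ge c|A|$ on the support of $\theta$, for all sufficiently large $A$ within distance $3$ of $U-U$. Repeated integration by parts gives part 2. ∎

We now prove Lemma 5. Fix an integer $N$, and let $\Lambda\to\infty$. Functions may depend on $\Lambda$, but implied constants may not. A quantity is *negligible* if it is $O(\Lambda^{-r})$ for every $r$.

For a closed set $E$, mollifying an indicator gives a smooth cutoff $\chi_{E,\lambda}$. It equals $1$ within distance $1/\lambda$ of $E$, vanishes beyond distance $3/\lambda$, and satisfies $\partial^\alpha\chi_{E,\lambda}=O(\lambda^{|\alpha|})$.

Say that a smooth $F$ has *type $(k,j)$* if it is supported in a fixed bounded set, vanishes within distance $\Lambda^{-j}$ of $U_{k-1}$, and satisfies
$$\|\partial^\alpha F\|_\infty=O\big(\Lambda^{(m+1)(2k-j)+j|\alpha|}\big)\qquad\text{for all }\alpha .$$

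**Claim.** Let $F$ have type $(k,j)$, with $k\le k^*$ and $0\le j\le N$. On $\Theta_d$, it is the sum of:

- a wave of bandwidth $O(\Lambda^N)$ and mass $\Lambda^{O(1)}$;
- at most $N$ functions of types $(k+1,l)$, with $l\le N$;
- an error of size $O(\Lambda^{(m+1)(2k+1-N)})$.

If $j=N$, then $F$ itself is an admissible error. Otherwise, put $\lambda=\Lambda^{j+1}$ and $\kappa=\Lambda^{(m+1)(2k-j)}$. For each $H$ with exactly $k$ edges, use its waves from Lemma 7 to define
$$\Psi_H(\Omega)=\sum_{|\beta|\le m}\lambda^{\ell-|\beta|}\int_{L_H}\partial_w^\beta F(y')\,\Gamma_\beta\big(\lambda(\Omega-y')\big)\,dy' .$$
By Fubini's theorem, this is a wave of bandwidth $O(\lambda)$ and mass $\Lambda^{O(1)}$. It has three properties.

(a) Within distance $3/\lambda$ of $U$, we have $\partial^\alpha\Psi_H=O(\kappa\lambda^{|\alpha|})$. This follows from Lemma 7(2) and $\lambda^{-|\beta|}\partial_w^\beta F=O(\kappa)$.

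(b) On $L_H$, all derivatives of $\Psi_H-F$ of order at most $m$ are negligible. Indeed, by Lemma 7(1), the restriction of $\partial_w^\beta\Psi_H$ to $L_H$ is the convolution of $\partial^\beta_wF|_{L_H}$ with $\lambda^\ell\rho(\lambda\,\cdot)$. Tangential derivatives commute with this convolution. Since the higher moments of $\rho$ vanish, Taylor expansion to order $r$ gains the factor $(\Lambda^j/\lambda)^r=\Lambda^{-r}$, for any $r$.

(c) If $H'\neq H$ has at most $k$ edges, all derivatives of $\Psi_H$ are negligible on $L_{H'}$. Indeed, the projection of $y'\in L_H$ onto $L_{H'}$ lies in $L_{H\cap H'}\subset U_{k-1}$. So $\lambda|\Omega-y'|\ge\Lambda$ whenever $\Omega\in L_{H'}$ and $y'\in L_H\cap\operatorname{supp}F$. Lemma 7(2) now applies.

Set
$$\tilde F=\chi_{\Theta_d,\lambda}\cdot\Big(F-\sum_H\Psi_H\Big),$$
so that $F=\sum_H\Psi_H+\tilde F$ on $\Theta_d$. By (a), $\|\partial^\alpha\tilde F\|_\infty=O(\kappa\lambda^{|\alpha|})$. By (b), (c) and the vanishing of $F$ near $U_{k-1}$, all derivatives of $\tilde F$ of order at most $m$ are negligible on $U_k$.

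Consequently, for $j+1\le l\le N$ and at points within distance $3\Lambda^{-l}$ of $U_k$,
$$\partial^\alpha\tilde F=O\big(\kappa\lambda^{m+1}\Lambda^{-l(m+1-|\alpha|)}\big)=O\big(\Lambda^{(m+1)(2k+1-l)+l|\alpha|}\big). \tag{5}$$
For $|\alpha|\le m$, this is Taylor's theorem at a nearest point of $U_k$. For $|\alpha|>m$, it follows from the global bound and $\lambda\le\Lambda^l$.

With $\chi_l=\chi_{U_k,\Lambda^l}$, decompose
$$\tilde F=(1-\chi_{j+1})\tilde F+\sum_{l=j+2}^N(\chi_{l-1}-\chi_l)\tilde F+\chi_N\tilde F .$$
The first term has type $(k+1,j+1)$, by the global bound. The $l$th summand has type $(k+1,l)$, by Leibniz's rule and (5) at $l-1$. The last term is an admissible error, by (5) at $N$. This proves the claim.

The function $F$ in Lemma 5 has type $(0,0)$. Apply the claim successively for $k=0,\dots,k^*$. The number of terms is bounded independently of $\Lambda$, and functions of type $(k^*+1,l)$ vanish on $\Theta_d$. We obtain a wave of bandwidth at most $C\Lambda^N$ and mass $\Lambda^{O(1)}$, whose error on $\Theta_d$ is $O(\Lambda^{(m+1)(pd+1-N)})$.

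With $K=C\Lambda^N$, this error is $O\big(K^{-(m+1)(1-(pd+1)/N)}\big)$. Taking $N$ large in terms of $\epsilon$ completes the proof. ∎
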